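# Gradient Descent for Finite-Width Leaky ReLU Neural Networks of Unbounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that gradient descent trains fully connected leaky ReLU networks, without skip connections or normalization, at a width that does not grow with the depth $L$. The initial weights are independent random orthogonal matrices, and the two slopes of the activation differ by order $L^{-1/2}$. With the usual output scale, a width polynomial in the sample size gives linear convergence at all sufficiently large depths, at a rate independent of the depth. If the output is centered and multiplied by a polynomial factor, the width need not grow with the sample size either. The proof rests on a depth-free modulus of continuity for the Jacobians and on a lower bound for the neural tangent kernel at constant width. With the usual output scale and fixed width, we also show that the slope difference cannot be enlarged by more than a factor of order $\sqrt{\log L}$.

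## 1 Introduction

Deep neural networks (NNs) with piecewise linear activations are routinely trained to zero loss by gradient descent. A basic task for theory is to determine how wide a network of a given depth must be for this to succeed.

Many works address this task through the neural tangent kernel (NTK) [12, 9, 8, 1]. For ReLU NNs with $n$ separated inputs and $L$ layers, width $\tilde O(n^8L^{12})$ suffices [22]. A margin assumption on the labels makes the dependence on $n$ polylogarithmic, while the dependence on $L$ stays polynomial [3]. For smooth activations and specially scaled initial weights, one layer of width $n$ is enough [16], and so is width $\tilde O(\sqrt n)$ at fixed depth on random data [2]. Results uniform in depth are known for residual networks with smooth activations [6, 15, 4]. Without skip connections, Hu, Xiao and Pennington [11] proved that orthogonal initialization removes the depth from the required width, but only for *linear* networks. Orthogonal weights alone do not keep the Jacobian of a ReLU network well conditioned [18]. Zhang, Botev and Martens [21] therefore moved the leaky ReLU toward the identity as the depth grows, and trained very deep plain networks in this way. Li, Nica and Roy [14] analyzed such *shaped* activations at initialization, with width proportional to depth.

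These works leave two questions for randomly initialized piecewise linear networks and arbitrary labels. Can the width be independent of the depth? Can depth alone supply the overparameterization, so that the width is also independent of $n$? We answer both affirmatively for shaped leaky ReLU NNs, the second with a centered and rescaled output (Theorem 3 and Corollary 1). To our knowledge, neither was known.

The main obstacle is that the Jacobian of each layer jumps by order $L^{-1/2}$ when a neuron changes sign. At fixed width, the number of neurons that can change sign grows with $L$, and estimating layer by layer loses a factor $e^{C\sqrt L}$. The trained weights depend on all the initial randomness, so martingale bounds do not apply to them directly. We show that gradient descent keeps the weight updates Hölder continuous in the layer index, and we prove cancellation uniformly over all such updates.

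Regularity in the layer index was used for residual networks in [6, 15]. Our dyadic argument is modeled on Davie's pathwise uniqueness proof [7] and the sewing lemma [10]. The kernel bound follows the principle of Norris's lemma [17], that a process with nondegenerate fluctuations cannot remain small. It isolates the kink of one sample, as in [9, 1].

Section 2 defines the network and the algorithm. Section 3 proves convergence, and Section 4 shows that training is slow without shaping. The concentration inequalities are proved in the appendix.

## 2 Training Algorithm for Shaped Leaky ReLU Networks

We are given samples $S=\{(x_i,y_i)\}_{i=1}^n$ with unit vectors $x_i\in\mathbb R^d$ and real labels. The width is $m\ge d$, and we pad the inputs with zeros so that they lie in $\mathbb R^m$. For $0<\beta<1$ define
$$
\sigma_\beta(z)=\frac{z+\beta|z|}{\sqrt{1+\beta^2}},\qquad
\phi(x;\theta)=\kappa\,v^\top\sigma_\beta\big(W_L\cdots\sigma_\beta(W_1x)\big).
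$$
Here $\sigma_\beta$ acts entrywise, $\theta=(W_1,\dots,W_L)$ consists of $m\times m$ matrices, $v$ is an untrained unit vector, and $\kappa>0$ is the output scale. The loss is
$$
\mathcal R_S(\theta)=\frac1{2n}\sum_{i=1}^n|\phi(x_i;\theta)-y_i|^2 .
$$
Gradients are computed by backpropagation, with $\operatorname{sgn}(0)=0$ as the derivative of $|z|$ at zero.

> **Algorithm 1.**
> **Input:** samples $S$, width $m$, depth $L$, a constant $T>0$, output scale $\kappa$, learning rate $\eta$.
> 1. Set $\beta=\sqrt{T/L}$.
> 2. Independently draw $W_1(0),\dots,W_L(0)$ from the Haar measure on $O(m)$, and $v$ uniformly from the unit sphere.
> 3. For $t=0,1,\dots$, set $\theta(t+1)=\theta(t)-\eta\nabla\mathcal R_S(\theta(t))$.

**Remark 1.** The function $\sigma_\beta$ is a multiple of the leaky ReLU with negative slope $(1-\beta)/(1+\beta)$. Its normalization preserves the expected squared norm of the hidden vectors at initialization. Hence $\mathbf E\,\phi(x_i;\theta(0))^2=\kappa^2/m$, and $\kappa=\sqrt m$ is the usual NTK scale. The weights are not constrained to remain orthogonal during training.

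## 3 Convergence Analysis

We first control the Jacobians on short runs of layers (Theorem 1), and then on the whole network (Proposition 1). We next bound the kernel at initialization (Theorem 2). Together these give Theorem 3.

### 3.1 Preliminaries

We use the following notation and facts.

**1.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Put $\hat z=z/|z|$, $\angle(z,z')=|\hat z-\hat z'|$ and $[X,Y]=XY-YX$. Positive constants $C,c$ may change from line to line. They depend only on $T$ in Sections 3.3–3.5 and are absolute elsewhere. The width $m$ always exceeds a suitable absolute constant.

**2.** The unit sphere and the unit ball of $\mathbb R^m$ contain $\epsilon$-nets of size at most $(1+2/\epsilon)^m$. Moreover, $\|X\|\le2\max y^\top Xw$ over $y,w$ in a $1/4$-net of the sphere. For $X\succeq0$ one may take $y=w$ [20, Chapter 4].

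**3.** Let $U_0=I$ and $U_l=W_l(0)\cdots W_1(0)$. Then $U_1,\dots,U_L$ are independent Haar matrices. Let $u_{lj}$ be the rows of $U_l$, and set
$$
R_l(z)=\sum_{j=1}^m\operatorname{sgn}(u_{lj}\cdot z)\,u_{lj}u_{lj}^\top,\qquad D_l(z)=I+\beta R_l(z).
$$
Let $\Pi_l(z,z')$ be the orthogonal projection onto the span of those $u_{lj}$ for which $\operatorname{sgn}(u_{lj}\cdot z)\ne\operatorname{sgn}(u_{lj}\cdot z')$.

**4.** Write $W_l=U_l(I+A_l)U_{l-1}^\top$. This change of variables is an isometry, so Algorithm 1 is gradient descent on $A=(A_l)$, started at $A=0$. By homogeneity, the network becomes
$$
h_0=x,\qquad z_l=(I+A_l)h_{l-1},\qquad h_l=D_l(z_l)z_l,\qquad \phi=\kappa\,\tilde v^\top h_L, \tag{1}
$$
where $\tilde v=(1+\beta^2)^{-L/2}U_L^\top v$. In Algorithm 1, $e^{-T/2}\le|\tilde v|\le1$.

**5.** The *interval* $(k,k']$ consists of the $N=k'-k$ layers $k+1,\dots,k'$. Its *duration* is $\tau=\beta^2N$, so that $\beta\le\sqrt\tau$. It is *dyadic* if it has the form $(j2^r,(j+1)2^r]\subset(0,L]$. In products, later layers stand on the left. A sequence is *predictable* if its $l$-th term depends only on $U_1,\dots,U_{l-1}$.

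**6.** If $w(s)$ is a real absolutely continuous function, then $|w|'=\operatorname{sgn}(w)w'$ almost everywhere. Thus the formal chain rule holds almost everywhere along any line segment of inputs and parameters.

**Lemma 1.** Suppose that every product of consecutive matrices among $D_1,\dots,D_N$ has norm at most $M$, where $M\ge1$, and that $\sum_l\|A_l\|\le s$. Then
$$
\Big\|\prod_lD_l(I+A_l)-\prod_lD_l\Big\|\le M(e^{Ms}-1).
$$

*Proof.* Expand the first product. The terms with exactly $r$ factors $A_l$ have total norm at most $M^{r+1}s^r/r!$. ∎

The next lemma is proved in the appendix.

**Lemma 2.** Fix an interval with $N$ layers and duration $\tau$, and numbers $\xi\ge1$ and $0<\omega\le1$. Let the nonzero vectors $z_l,z_l'$ and the matrices $Q_l$ be predictable, with $\|Q_l\|\le1$. Each of the following holds with probability at least $1-e^{-\xi m}$.

(i) All partial sums of $\beta\sum_lR_l(z_l)Q_l$ have norm at most $C\xi\sqrt\tau$.

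(ii) Provided $Q_l=0$ whenever $\angle(z_l,z_l')>\omega$, all partial sums of $\beta\sum_l(R_l(z_l)-R_l(z_l'))Q_l$ have norm at most $C\xi(\sqrt{\tau\omega}+\beta)$.

(iii) Simultaneously for all $\rho>0$ and all sequences $z_l''$ with $\angle(z_l,z_l'')\le\rho$, predictable or not,
$$
\Big\|\sum_lQ_l^\top\Pi_l(z_l,z_l'')Q_l\Big\|\le C\Big(\xi+N\omega+\frac{N\rho^2}{\omega^2}\min\Big\{1,\frac{\rho\sqrt m}{\omega}\Big\}\Big).
$$

### 3.2 Jacobians on short intervals

An *admissible trajectory* on $(k,k']$ starts at any $h_k\ne0$ and follows
$$
z_l=h_{l-1}+\beta^2|h_{l-1}|a_l,\qquad h_l=D_l(z_l)z_l,
$$
where the *controls* $a_l\in\mathbb R^m$ satisfy
$$
|a_l|\le1,\qquad |a_l-a_{l'}|\le m^{-1/6}(\beta^2|l-l'|)^{2/5}.
$$
Its products are $P_k=I$, $P_l=D_l(z_l)P_{l-1}$ and $P=P_{k'}$. They are unchanged when $h_k$ is multiplied by a positive number. The restriction of an admissible trajectory to a subinterval is admissible.

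**Theorem 1.** There are an absolute constant $\tau_*>0$ and an event $\mathcal E$ of probability at least $1-Te^{-m}$ on which the following holds for every interval $(k,k']$ of duration $\tau\le\tau_*$.

(a) Every admissible trajectory satisfies $\|P-I\|\le\tau^{2/5}$ and $|h_{k'}-h_k|\le4\tau^{2/5}|h_k|$.

(b) If the interval is dyadic, any two admissible trajectories with $\max_l\angle(z_l,z_l')\le\tau^2$ satisfy
$$
\|P-P'\|\le C\log(1/\tau)\,(\tau^{41/40}+\beta).
$$

*Proof.* Write $\xi=\log(1/\tau)$. No constant below depends on $\tau_*$, which is chosen last and sufficiently small.

**Step 1: reference trajectories.** For a dyadic interval $\mathcal I$ of duration $\tau\le2\tau_*$, fix $\tau^2$-nets of the unit sphere and the unit ball. A *reference trajectory* of $\mathcal I$ starts at a point of the first net and uses a constant control from the second. It is admissible, and its vectors $\bar z_l$ are predictable.

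For $\tau\le\tau_*$, let $\mathcal T(\mathcal I)$ consist of the reference trajectories of $\mathcal I$ and the restrictions to $\mathcal I$ of those of its dyadic parent, if there is one. Then $|\mathcal T(\mathcal I)|\le\tau^{-5m}$. Products are taken from the start of $\mathcal I$. We construct $\mathcal E$ so that all members of all these families have three properties.

- **(E1)** $\max_l\|\bar P_l-I\|\le C\xi\sqrt\tau\le1/2$.
- **(E2)** If two members satisfy $\max_l\angle(\bar z_l,\bar z_l')\le\tau^{4/3}$, then $\|\bar P-\bar P'\|\le C\xi(\tau^{7/6}+\beta)$.
- **(E3)** The conclusion of Lemma 2(iii) holds for $\bar z_l$ and $\omega=\tau^{21/20}$, with a larger $C$, both for $Q_l=\bar P_{l-1}$ and for $Q_l=\bar P_{l-1}^{-\top}$.

We always apply Lemma 2 with $20\xi$ in place of $\xi$. When a predictable matrix is expected to have norm at most $M$, we replace it by zero if it does not, and divide it by $M$.

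For (E1), use $\bar P_l-\bar P_{l-1}=\beta R_l(\bar z_l)\bar P_{l-1}$ and part (i), truncating at $M=2$. Induction on $l$ shows that the truncation is never active. Part (iii) with $M=2$ then gives (E3).

For (E2), put $E_l=\bar P_l-\bar P_l'$, so that
$$
E_l-E_{l-1}=\beta R_l(\bar z_l)E_{l-1}+\beta\big(R_l(\bar z_l)-R_l(\bar z_l')\big)\bar P_{l-1}' .
$$
Apply part (ii) to the second term, with $\omega=\tau^{4/3}$ and $M=2$, also replacing the term by zero when $\angle(\bar z_l,\bar z'_l)>\omega$. Its partial sums are at most $e_0=C\xi(\tau^{7/6}+\beta)$. Apply part (i) to the first term with $M=2e_0$. Its partial sums are at most $C\xi\sqrt\tau\,e_0\le e_0$. Under the hypothesis of (E2), induction gives $\|E_l\|\le2e_0$ with no truncation active.

Each interval requires at most $\tau^{-11m}$ applications of Lemma 2, each failing with probability at most $\tau^{20m}$. There are at most $T/\tau$ dyadic intervals of duration $\tau$. Summing $T\tau^{9m-1}$ over the dyadic durations $\tau\le\tau_*$ gives at most $Te^{-m}$.

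**Step 2: the induction and the forward pass.** From now on we work on $\mathcal E$. To an admissible trajectory on a dyadic interval we assign the reference trajectory whose starting point and control are nearest to $\hat h_k$ and $a_{k+1}$. By induction on the number $N$ of layers, we prove (a) together with the following bound on dyadic intervals:
$$
\|P-\bar P\|\le C_1\xi\max\{\tau^{41/40},\beta\}. \tag{2}
$$

Assume both for fewer than $N$ layers. Splitting off one layer shows that every admissible trajectory with at most $N$ layers and duration $\tau'$ satisfies
$$
\|P-I\|\le(\tau')^{2/5}+2\beta\le3(\tau')^{2/5}.
$$
This also covers $N=1$. Put $A_l=\beta^2a_l\hat h_{l-1}^\top$, so that $z_l=(I+A_l)h_{l-1}$ and $\sum_l\|A_l\|\le\tau'$. Lemma 1 gives, for all these trajectories,
$$
\Big\|\prod_lD_l(z_l)(I+A_l)-I\Big\|\le4(\tau')^{2/5}. \tag{3}
$$
This proves the second inequality in (a).

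Now let the interval be dyadic and normalize $|h_k|=1$. Interpolate linearly between the starting points, and between the controls, of the trajectory and its reference. All intermediate trajectories are admissible. Their derivatives along the interpolation satisfy, almost everywhere,
$$
\dot h_l=D_l(z_l)\big((I+A_l)\dot h_{l-1}+\beta^2|h_{l-1}|\dot a_l\big),
$$
with $|\dot h_k|\le\tau^2$ and $|\dot a_l|\le m^{-1/6}\tau^{2/5}+\tau^2$. By (3), the propagators of this recursion are bounded, and all $|h_l|,|z_l|$ lie in $[1/2,2]$. Summing and integrating yields
$$
\max_l\angle(z_l,\bar z_l)\le\rho:=C\max\{m^{-1/6}\tau^{7/5},\tau^2\}. \tag{4}
$$

**Step 3: proof of (2) when $\tau^{41/40}\le4\beta$.** This case includes $N=1$. With $\omega=\tau^{21/20}$ we have $N\omega=\tau^{41/20}/\beta^2\le16$. If the first term attains the maximum in (4), then
$$
\rho^3\sqrt m/\omega^3\le C\tau^{21/5-63/20}=C\omega .
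$$
Otherwise $\rho^2/\omega^2\le C\tau^{19/10}\le C\omega$. Write $\Pi_l=\Pi_l(\bar z_l,z_l)$. In both cases (E3) gives, with $\Gamma=C\xi$ and for all unit vectors $y$,
$$
\sum_l|\Pi_l\bar P_{l-1}y|^2\le\Gamma,\qquad\sum_l|\Pi_l\bar P_{l-1}^{-\top}y|^2\le\Gamma. \tag{5}
$$

The matrix $X_l=D_l(\bar z_l)^{-1}D_l(z_l)-I$ is diagonal in the basis $(u_{lj})_j$. It satisfies $X_l=\Pi_lX_l\Pi_l$ and $\|X_l\|\le4\beta$. For a unit vector $w$, put $w_l=\bar P_l^{-1}P_lw$ and $M=\max_l|w_l-w|$. Then
$$
w_l-w_{l-1}=\bar P_{l-1}^{-1}\Pi_lX_l\Pi_l\bar P_{l-1}w_{l-1}.
$$
Sum over $l$, pair with a unit vector, and apply Cauchy–Schwarz and (5):
$$
M\le4\beta\sqrt\Gamma\Big(\sum_l|\Pi_l\bar P_{l-1}w_{l-1}|^2\Big)^{1/2}\le4\beta\sqrt\Gamma\big(\sqrt\Gamma+2\sqrt N\,M\big).
$$
Since $8\beta\sqrt{N\Gamma}=8\sqrt{\tau\Gamma}\le1/2$, we get $M\le8\beta\Gamma$. Thus $\|P-\bar P\|\le16\beta\Gamma$, which is (2) for large enough $C_1$.

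**Step 4: proof of (2) when $\tau^{41/40}>4\beta$.** Split the interval into its two halves, and note that $(\tau/2)^{41/40}\ge\beta$. On each half, compare that half's own reference with the restriction of the parent's reference. By (4), both are within $C\tau^{7/5}$ of the given trajectory in the distance $\angle$. They are therefore within $(\tau/2)^{4/3}$ of each other.

By (E2) and the induction hypothesis, on each half the products of the given trajectory and of the parent's reference differ by at most $(C_1+C)\log(2/\tau)(\tau/2)^{41/40}$. All these products have norm at most $1+\tau^{2/5}$. Because $2^{-1/40}<0.99$,
$$
\|P-\bar P\|\le2(1+\tau^{2/5})(C_1+C)\log(2/\tau)(\tau/2)^{41/40}\le0.99\,(C_1+C)\,\xi\,\tau^{41/40}.
$$
This is (2) if $C_1\ge99C$.

**Step 5: conclusion.** On dyadic intervals with at most $N$ layers, (2) and (E1) give $\|P-I\|\le C\xi\sqrt\tau$. Any interval is a disjoint union of dyadic ones, with at most two of each length. Multiplying their products gives $\|P-I\|\le e^{C\xi\sqrt\tau}-1\le\tau^{2/5}$. This completes the induction.

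For (b), the two references are within $2\rho+\tau^2\le\tau^{4/3}$ of each other by (4). Apply (E2) once and (2) twice. ∎

### 3.3 Jacobians of the whole network

Let $\|A\|_*$ be the least $\epsilon$ such that, for all $l,l'$,
$$
\|A_l\|\le\epsilon\beta^2,\qquad\|A_l-A_{l'}\|\le\epsilon\beta^2(\beta^2|l-l'|)^{2/5}.
$$
This is a norm. We may start the recursion (1) at any layer $k$, from $h_k=x\ne0$. For $k\le l\le l'$ its Jacobians are $J_{l,l'}=\prod_{l<j\le l'}D_j(z_j)(I+A_j)$.

**Proposition 1.** Let $\beta^2\le\tau_*$. On $\mathcal E$, the following holds for all $k$, all $x\ne0$ and all $A$ with $\|A\|_*\le cm^{-1/6}$.

(a) $\|J_{l,l'}\|\le C$, $\|J_{l,l'}^{-1}\|\le C$, and $\|J_{l,l'}-I\|\le C(\beta^2(l'-l))^{2/5}$.

(b) Let primes refer to the recursion with $A=0$, started at layer $k$ from a unit vector $x'$ with $|x-x'|\le1/2$. Put $\zeta=\|A\|_*+|x-x'|+1/L$. Then
$$
|h_l-h_l'|\le C\zeta,\qquad\|J_{l,l'}-J'_{l,l'}\|\le C\zeta^{1/200}.
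$$

*Proof.* On an interval of duration at most $\tau_*$, set $a_l=\beta^{-2}A_l\hat h_{l-1}$. Then $|a_l|\le1$. If the trajectory is admissible through layer $l-1$, Theorem 1(a) gives $|\hat h_{l-1}-\hat h_{l'-1}|\le C(\beta^2(l-l'))^{2/5}$ for earlier $l'$ in the interval. Hence
$$
|a_l-a_{l'}|\le C\|A\|_*(\beta^2(l-l'))^{2/5},
$$
and the trajectory is admissible through layer $l$. By induction it is admissible on the whole interval.

Theorem 1(a) and Lemma 1 now show that $\|J-I\|\le2\tau^{2/5}\le1/2$ on every interval of duration $\tau\le\tau_*$. Any interval splits into at most $1+2T/\tau_*$ such pieces. This proves (a), and it also bounds by $C$ the products $P$ that omit the factors $I+A_j$.

For (b), differentiate along the segment $(sA,\,x'+s(x-x'))$. We have $\dot h_l=D_l(z_l)((I+sA_l)\dot h_{l-1}+A_lh_{l-1})$, so (a) gives $|h_l-h_l'|\le C\zeta$ and $\angle(z_l,z_l')\le C\zeta$.

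By (a), we may assume that $\zeta$ is small. Choose a dyadic duration $\tau\in(\zeta^{1/4}/2,\zeta^{1/4}]$. Then $C\zeta\le\tau^2$ and $\beta\le\sqrt{T\zeta}\le\tau^{41/40}$. Split $(l,l']$ into at most $T/\tau$ dyadic intervals of duration $\tau$ and at most two shorter pieces. Use Theorem 1(b) on the former and Theorem 1(a) on the latter. Telescoping gives
$$
\|P-P'\|\le C\big(\tau^{1/40}\log(1/\tau)+\tau^{2/5}\big)\le C\tau^{1/50}\le C\zeta^{1/200}.
$$
Finally, $J'=P'$, and $\|J-P\|\le C\|A\|_*$ by Lemma 1. ∎

For the input $x_i$, write $h_{i,l},z_{i,l}$ for the vectors in (1), and put $b_{i,l}=J_{l,L}^\top\tilde v$. Then
$$
\nabla_{A_l}\phi(x_i)=\kappa\,\Phi_{i,l}(A),\qquad\Phi_{i,l}(A)=D_l(z_{i,l})\,b_{i,l}\,h_{i,l-1}^\top .
$$
Since $\|D_l-I\|\le\beta$, Proposition 1 gives, under its hypotheses,
$$
\|\Phi_{i,l}\|_F\le C,\qquad\|\Phi_{i,l}-\Phi_{i,l'}\|_F\le C(\beta^2|l-l'|)^{2/5}, \tag{6}
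$$
$$
\|\Phi_{i,l}(A)-\Phi_{i,l}(0)\|_F\le C(\|A\|_*+1/L)^{1/200}. \tag{7}
$$

### 3.4 Gradient descent kernel

The normalized kernel at initialization is
$$
K_{ij}=\frac1L\sum_{l=1}^L\langle\Phi_{i,l}(0),\Phi_{j,l}(0)\rangle_F .
$$

**Assumption 1.** There is $\Delta\in(0,1]$ such that $1-(x_i\cdot x_j)^2\ge\Delta^2$ for all $i\ne j$.

**Remark 2.** This holds for some $\Delta$ whenever no two inputs are parallel. Each layer contributes rank at most $m^2$ to $K$. When $n>m^2$, positivity must therefore come from several layers together.

**Theorem 2.** There is an absolute constant $q_0$ with the following property. Let Assumption 1 hold, let $\delta\in(0,1)$, and suppose that $m\ge C+\log(1/\delta)$ and $L\ge C(n/(\Delta\delta))^{q_0}$. Then, with probability at least $1-\delta$, the event $\mathcal E$ holds and
$$
\lambda_{\min}(K)\ge\lambda:=c\,(\Delta\delta/n)^{q_0}.
$$

The proof needs a lower bound on the fluctuation produced by one layer.

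**Lemma 3.** Under Assumption 1, for fixed $p_1,\dots,p_n\in\mathbb R^m$ and any unit vector $r\in\mathbb R^n$,
$$
\mathbf E\Big\|\sum_ir_i[p_ix_i^\top,R_1(x_i)]\Big\|_F^2\ge c\,\frac{\Delta^3}{n^4}\min_i|p_i|^2 .
$$

*Proof.* The matrix equals $\sum_jF(u_{1j})$, where
$$
F(u)=\sum_ir_i\operatorname{sgn}(u\cdot x_i)\,[p_ix_i^\top,uu^\top].
$$
The function $F$ is odd and positively homogeneous of degree two. Changing the sign of a row preserves Haar measure, so the cross terms vanish. The expectation is therefore $\mathbf E\|F(g)\|_F^2/(m+2)$, with $g\sim\mathcal N(0,I_m)$.

Choose $i$ with $r_i^2\ge1/n$. We may assume $p_i\ne0$. Write $g=w+sx_i$ with $w\perp x_i$, and put $s_0=\Delta/(4n)$. For $j\ne i$, the Gaussian variable $w\cdot x_j$ has standard deviation at least $\Delta$. Thus, with probability at least $1/2$, we have $|w|^2\ge m/2$ and $|w\cdot x_j|>s_0$ for all $j\ne i$. For such $w$ and $|s|\le s_0$, only the $i$-th sign varies, and
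$$
\hat p_i^\top F(w+sx_i)\hat w=r_i|p_i|\,|w|\,|s|+(\text{a polynomial in }s\text{ of degree at most }2).
$$
By scaling, the squared $L^2[-s_0,s_0]$ distance from $|s|$ to such polynomials is $cs_0^3$. The variable $s$ is independent of $w$, and its density is bounded below on $[-1,1]$. Hence $\mathbf E\|F(g)\|_F^2\ge c\,r_i^2|p_i|^2ms_0^3$. ∎

*Proof of Theorem 2.* At $A=0$ we have $\Phi_{i,l+1}=b_{i,l}h_{i,l}^\top$. So, for unit vectors $r$,
$$
r^\top Kr=\frac1L\sum_{l=0}^{L-1}\|M_l(r)\|_F^2,\qquad M_l(r)=\sum_ir_ib_{i,l}h_{i,l}^\top .
$$
Set
$$
\mu=c_1\Delta^3/n^4,\qquad B=\lceil C_2n^2/(\mu^2\delta)\rceil,\qquad\bar\tau=c_3(\mu/(nB))^{500},
$$
with the three constants chosen in this order. If $q_0$ is large, then $\beta\le\bar\tau/2$, and we can choose an integer $N$ with $\tau_0:=\beta^2BN\in[\bar\tau/2,\bar\tau]$. We study the first $N_0=BN\le L/2$ layers, divided into $B$ blocks of duration $\tau=\tau_0/B$. Put $\xi=\log(1/\tau_0)$.

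**Step 1: linearization.** Fix $i$. For $l\le N_0$, let $P_l=J_{0,l}$ for the input $x_i$, and let $S_{i,l}=\beta\sum_{k\le l}R_k(x_i)$. Then
$$
P_l-I-S_{i,l}=\beta\sum_{k\le l}R_k(z_{i,k})(P_{k-1}-I)+\beta\sum_{k\le l}\big(R_k(z_{i,k})-R_k(x_i)\big).
$$
On $\mathcal E$ we have $\|P_l-I\|\le\tau_0^{2/5}$ and $\angle(z_{i,l},x_i)\le2\tau_0^{2/5}$. Apply Lemma 2(i) and (ii), truncating at these thresholds. Outside a further event of probability at most $3n\tau_0\le\delta/3$, for all $i$ and all $l\le N_0$,
$$
\|S_{i,l}\|\le C\xi\sqrt{\tau_0},\qquad\|P_l-I-S_{i,l}\|\le C\xi\tau_0^{7/10}.
$$

Now run the layers $N_0+1,\dots,L$ from $h_{N_0}=x_i$, and let $p_i$ be the resulting vector $J_{N_0,L}^\top\tilde v$. The vectors $p_i$ are independent of $U_1,\dots,U_{N_0}$. On $\mathcal E$, Proposition 1 gives $c\le|p_i|\le C$. Since $|h_{i,N_0}-x_i|\le\tau_0^{2/5}$, it also gives $|b_{i,0}-p_i|\le C\tau_0^{1/500}$.

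We have $b_{i,l}h_{i,l}^\top=P_l^{-\top}b_{i,0}x_i^\top P_l^\top$, and $S_{i,l}$ is symmetric. Expand to first order in $P_l-I$, and replace $b_{i,0}$ by $p_i$ in the first-order term. For all unit $r$ and all $l\le N_0$, this yields
$$
\Big\|M_l(r)-M_0(r)-\sum_ir_i[p_ix_i^\top,S_{i,l}]\Big\|_F\le C\sqrt n\,\tau_0^{0.501}\le\frac14\sqrt{\mu\tau/2}. \tag{8}
$$
The last inequality follows from the choice of $\bar\tau$.

**Step 2: independent increments.** Condition on vectors $p_i$ with $c\le|p_i|\le C$. For $1\le k\le B$ define
$$
Z_{k,i}=[p_ix_i^\top,\,S_{i,kN}-S_{i,(k-1)N}],\qquad G_{ij}=\frac1B\sum_{k=1}^B\langle Z_{k,i},Z_{k,j}\rangle_F .
$$
The blocks are independent and identically distributed. Within a block, the layers contribute independent centered terms, so Lemma 3 gives $\mathbf EG\succeq\mu\tau I$. Integrating the tail bound in Lemma 2(i) gives $\mathbf E\|Z_{k,i}\|_F^4\le C\tau^2$. Hence $\mathbf E\|G-\mathbf EG\|_F^2\le Cn^2\tau^2/B$. By Markov's inequality, $G\succeq(\mu\tau/2)I$ with conditional probability at least $1-\delta/3$.

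**Step 3: the lower bound.** Since $Te^{-m}\le\delta/3$, all these events hold together with probability at least $1-\delta$. On their intersection, let $r$ be any unit vector. Some block satisfies $\|\sum_ir_iZ_{k,i}\|_F\ge\sqrt{\mu\tau/2}$. By (8), one of its two endpoints $l_0$ satisfies $\|M_{l_0}(r)\|_F\ge\sqrt{\mu\tau}/6$.

By (6), $\|M_l(r)\|_F\ge\sqrt{\mu\tau}/12$ whenever $0\le l-l_0\le cL(\mu\tau/n)^{5/4}$. Therefore
$$
r^\top Kr\ge c\,\mu\tau\,(\mu\tau/n)^{5/4},
$$
which is at least $c(\Delta\delta/n)^{q_0}$ for an absolute $q_0$. ∎

### 3.5 Convergence of gradient descent

**Theorem 3.** There are an absolute constant $q$ and constants $C,\eta_0>0$, depending only on $T$, with the following property. Let Assumption 1 hold, let $\delta\in(0,1)$, and put $\Xi=C(n/(\Delta\delta))^q$. Suppose that
$$
m\ge\max\{d,\;C+\log(1/\delta)\},\qquad L\ge\Xi .
$$
Then, with probability at least $1-\delta$, the following holds simultaneously for all $\kappa>0$ and all labels such that
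$$
\sqrt{\mathcal R_S(\theta(0))}\le\frac{\kappa}{m^{1/6}\,\Xi}. \tag{9}
$$
Algorithm 1 with $\eta=\eta_0/(\kappa^2L)$ satisfies
$$
\mathcal R_S(\theta(t))\le(1-1/\Xi)^t\,\mathcal R_S(\theta(0))\qquad\text{for all }t\ge0. \tag{10}
$$

*Proof.* Work on the event of Theorem 2, which involves neither $\kappa$ nor the labels. By (6), $\|K\|\le Cn$, so we can choose $\eta_0$ with $\eta_0\|K\|\le n$. Let $e(t)\in\mathbb R^n$ be the residual vector, and put
$$
\gamma=\frac{\eta_0\lambda}{2n},\qquad\epsilon=\frac{C_4\,n\sqrt{\mathcal R_S(\theta(0))}}{\kappa\lambda},
$$
with $C_4$ sufficiently large. Take $\Xi\ge C(n/\lambda)^{201}$. Then $\gamma\ge1/\Xi$. By (9), we also have $\epsilon\le cm^{-1/6}$ and $Cn(\epsilon+1/L)^{1/200}\le\lambda/2$.

We prove by induction that $\|A(t)\|_*\le\epsilon$ and $|e(t)|\le(1-\gamma)^t|e(0)|$. The update is
$$
A_l(t+1)-A_l(t)=-\frac{\eta_0}{n\kappa L}\sum_ie_i(t)\,\Phi_{i,l}(A(t)).
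$$
By (6), the sequence $(\Phi_{i,l})_l$ has $\|\cdot\|_*$-norm at most $C/\beta^2\le CL$. Consequently,
$$
\|A(t+1)\|_*\le\frac{C\eta_0}{\kappa\sqrt n}\sum_{t'\le t}|e(t')|\le\frac{C\eta_0|e(0)|}{\kappa\sqrt n\,\gamma}\le\epsilon .
$$
Thus the whole segment $A^s=(1-s)A(t)+sA(t+1)$ lies in the region where (6) and (7) hold. Integrating the chain rule along it gives $e(t+1)=(I-\frac{\eta_0}n\tilde K)e(t)$, where
$$
\tilde K_{ij}=\frac1L\sum_l\int_0^1\langle\Phi_{i,l}(A^s),\Phi_{j,l}(A(t))\rangle_F\,ds .
$$
By (6) and (7), $\|\tilde K-K\|\le Cn(\epsilon+1/L)^{1/200}\le\lambda/2$. Hence
$$
|e(t+1)|\le\Big(1-\frac{\eta_0\lambda}n+\frac{\eta_0\lambda}{2n}\Big)|e(t)|=(1-\gamma)|e(t)| .
$$
This completes the induction and proves (10). ∎

**Corollary 1.** Let $m$ and $L$ be as in Theorem 3, and let $|y_i|\le1$.

(i) *Width independent of depth.* If $\kappa=\sqrt m$ and $m\ge\Xi^3\delta^{-3/2}$, then (10) holds with probability at least $1-2\delta$.

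(ii) *Width independent of depth and sample size.* If $\kappa\ge m^{1/6}\Xi$ and the centered model $\phi(x;\theta)-\phi(x;\theta(0))$ is trained, then (10) holds with probability at least $1-\delta$, with no further condition on $m$.

*Proof.* In (i), each initial output has mean zero and variance one. So $\mathbf E\mathcal R_S(\theta(0))\le1$, and Markov's inequality gives (9) with probability at least $1-\delta$. In (ii), apply Theorem 3 to the labels $y_i+\phi(x_i;\theta(0))$. ∎

**Remark 3.** Centering and output scaling are the standard devices of lazy training [5]. At one fixed depth, an enormous $\kappa$ would simply freeze all activation signs. In Corollary 1, the same $m$ and $\kappa$ work for every $L\ge\Xi$, and $\lceil\Xi\log(1/\varepsilon)\rceil$ steps reduce the loss by a factor $\varepsilon$ at each of these depths.

## 4 Slow Training without Shaping

We now allow $\beta$ to be larger than in Algorithm 1. The following argument adapts the vanishing-gradient lower bounds for linear networks in [19, 11]. Lyapunov exponents of leaky ReLU networks are studied in detail in [13].

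**Proposition 2.** Let $0<\beta\le0.99$, $\kappa=\sqrt m$ and $|y_i|\le1$. Suppose that
$$
\Theta:=\beta^2L/m\ge C\log(nmL/\delta).
$$
With probability at least $1-\delta$, gradient descent with any $0<\eta\le e^{\Theta/40}$ satisfies $\max_i|\phi(x_i;\theta(t))|\le e^{-\Theta/4}$ for all $t\le e^{\Theta/4}$.

*Proof.* For predictable $z\ne0$ and a predictable unit vector $y$, almost surely
$$
\frac{|D_l(z)y|^2}{1+\beta^2}=1+\alpha\chi,\qquad\alpha=\frac{2\beta}{1+\beta^2},\qquad\chi=y^\top R_l(z)y .
$$
Given the past, $\chi$ has the law of $\sum_j\varepsilon_jw_j^2$, where $w$ is uniform on the sphere and the $\varepsilon_j$ are independent random signs. This law is symmetric and has variance $3/(m+2)$. Thus
$$
\ell:=\tfrac12\mathbf E\log(1+\alpha\chi)=\tfrac14\mathbf E\log(1-\alpha^2\chi^2)\le-\beta^2/(2m).
$$
Lemma 4 in the appendix, with $\omega=1$, and the bound $|\chi|\le1$ show that $\chi$ is sub-Gaussian with variance proxy $C/m$. Also $|\log(1+\alpha\chi)|\le C\beta|\chi|$.

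Rescale every $D_l$ in (1) by $e^{-\ell}(1+\beta^2)^{-1/2}$, so that $\phi=\kappa e^{\ell L}v^\top U_Lh_L$. At initialization, apply a consecutive product of these matrices to a fixed unit vector. The logarithm of the resulting norm is a sum of independent centered variables, with total variance proxy at most $C\Theta$.

Put $\Lambda=e^{\Theta/40}$, and take a union bound over the samples, the intervals, and the coordinate and input vectors. With probability at least $1-\delta/2$, all consecutive products have norm at most $\sqrt{m\Lambda}\le\Lambda$, and all $|h_{i,l}|\ge\Lambda^{-1/2}$. Moreover, $\mathbf P(|u_{lj}\cdot\hat z_{i,l}|\le s)\le C\sqrt m\,s$. Outside a further event of probability $\delta/2$, every $|u_{lj}\cdot z_{i,l}|$ is therefore at least $\Lambda^{-1}$.

Suppose that $\sum_l\|A_l\|\le\Lambda^{-4}$. With the signs frozen, Lemma 1 shows that every product and every $z_{i,l}$ changes by at most $2\Lambda^{-2}<\Lambda^{-1}$. By induction on $l$, no sign changes. Since $e^{\ell L}\le\Lambda^{-20}$, all outputs and all gradients $\nabla_{A_l}\phi(x_i)$ then have size at most $4\kappa\Lambda^{-18}$.

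The hypothesis on $\Theta$ gives $8\kappa L\le\Lambda$. One step therefore increases $\sum_l\|A_l\|$ by at most $8\eta\kappa L\Lambda^{-18}\le\Lambda^{-16}$. The iterates stay in this region for all $t\le\Lambda^{12}$, which proves the claim. ∎

Thus, with the usual output scale and polynomially bounded learning rates, a fixed $\beta\le0.99$ requires width $\Omega(L/\log L)$ to fit a fixed nonzero label vector in time polynomial in $L$. At fixed width, it is necessary that $\beta=O(\sqrt{\log L/L})$. This matches Corollary 1(i) up to the factor $\sqrt{\log L}$.

## 5 Conclusion

Shaped leaky ReLU networks with orthogonal initialization are trained by gradient descent at a width and a rate independent of the depth. After centering and rescaling the output, depth alone provides the overparameterization. Both results concern the kernel regime, and the exponent $q$ given by the proof is very large. It remains open to find sharp exponents, and to prove convergence at constant width without centering and rescaling.

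## Appendix A: Bernstein-Type Inequalities for Orthogonal Layers

**Lemma 4.** Let $u_1,\dots,u_m$ be the rows of a Haar matrix. Fix a four-dimensional subspace containing a unit vector $z$, and let $\pi_j$ be the projection of $u_j$ onto it. For $0<\omega\le1$, put
$$
V_j=|\pi_j|^2\,\mathbf 1\{|u_j\cdot z|\le\omega(|\pi_j|+m^{-1/2})\}.
$$
Then, for $0\le s\le m/32$,
$$
\mathbf E\exp\Big(s\sum_jV_j\Big)\le e^{C\omega s},\qquad\mathbf E\prod_j\cosh(sV_j)\le e^{C\omega s^2/m}.
$$

*Proof.* Use an orthonormal basis of the subspace that begins with $z$. Let $G=OH$ be the QR factorization of an $m\times4$ standard Gaussian matrix with rows $g_j$, where $H$ is upper triangular with positive diagonal. The factors $O$ and $H$ are independent, and we may realize the $\pi_j$ as the rows of $O$.

Let $\mathcal G$ be the event that the singular values of $H$ lie in $[\sqrt m/2,2\sqrt m]$. By the law of large numbers, $\mathbf P(\mathcal G)\ge1/2$ for large $m$. On $\mathcal G$ we have $|\pi_j|\le2|g_j|/\sqrt m$ and $|g_{j1}|=H_{11}|u_j\cdot z|\le2\sqrt m\,|u_j\cdot z|$. Hence $V_j\le4Y_j/m$, where
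$$
Y_j=|g_j|^2\,\mathbf 1\{|g_{j1}|\le4\omega(|g_j|+1)\}.
$$

The $Y_j$ are independent and satisfy $\mathbf E[e^{Y_j/4}\mathbf 1\{Y_j>0\}]\le C\omega$. This is immediate for $\omega>1/8$. For $\omega\le1/8$, the indicator forces $|g_{j1}|\le8\omega(|(g_{j2},g_{j3},g_{j4})|+1)$, and we integrate over $g_{j1}$ first. With $\nu=4s/m\le1/8$, it follows that
$$
\mathbf Ee^{\nu Y_j}\le1+C\omega\nu,\qquad\mathbf E\cosh(\nu Y_j)\le1+C\omega\nu^2 .
$$

Let $F\ge1$ be either random variable in the statement, and let $a$ be $Cm\omega\nu$ or $Cm\omega\nu^2$, respectively. Since $F$ is independent of $\mathcal G$,
$$
\mathbf E(F-1)\le2\,\mathbf E[(F-1)\mathbf 1_{\mathcal G}]\le2(e^a-1)\le e^{2a}-1 .\qquad∎
$$

*Proof of Lemma 2.* For (ii), fix unit vectors $y,w$ and put
$$
X_l=y^\top(R_l(z_l)-R_l(z_l'))Q_lw .
$$
Given the past, choose a four-dimensional subspace containing $z_l,z_l',y,Q_lw$, and define $V_j$ with $z=\hat z_l$. We may assume $\angle(z_l,z_l')\le\omega$. Row $j$ contributes to $X_l$ only if
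$$
|u_{lj}\cdot\hat z_l|\le|u_{lj}\cdot(\hat z_l-\hat z_l')|\le\omega|\pi_j| .
$$
Its contribution is odd in $u_{lj}$ and has absolute value at most $2V_j$. Averaging over the signs of the rows and applying Lemma 4 gives
$$
\mathbf E[e^{sX_l}\mid U_1,\dots,U_{l-1}]\le e^{C\omega s^2/m}\qquad(0\le s\le m/64).
$$
Take $s=m/(64(1+\sqrt{N\omega}))$. By the maximal inequality for nonnegative supermartingales, the probability that some partial sum of the $X_l$ exceeds $C'\xi(1+\sqrt{N\omega})$ is at most $e^{Cm-C'\xi m/64}$. Take $C'$ large, and a union bound over the $9^{2m}$ pairs $y,w$ in a $1/4$-net. Multiplying by $\beta$ proves (ii). The same argument with $\omega=1$ and $R_l(z_l)$ alone proves (i), because $\beta\le\sqrt\tau$.

For (iii), fix $y$ in the net. Define $\pi_{lj}$ and $V_{lj}$ using $\hat z_l$ and a subspace containing $z_l$ and $Q_ly$. Apply the first bound of Lemma 4 conditionally, with $s=m/32$. Markov's inequality and a union bound show that, with probability at least $1-e^{-\xi m}$, every $y$ in the net satisfies
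$$
\sum_{l,j}V_{lj}\le C(N\omega+\xi).
$$
This event does not involve $z_l''$ or $\rho$.

Now let $\mathcal S_l$ index the rows whose signs differ at $z_l$ and $z_l''$. Then
$$
\sum_{j\in\mathcal S_l}(u_{lj}\cdot\hat z_l)^2\le\sum_j\big(u_{lj}\cdot(\hat z_l-\hat z_l'')\big)^2\le\rho^2 .
$$
Consider the rows in $\mathcal S_l$ for which the indicator in $V_{lj}$ vanishes. Each satisfies $|\pi_{lj}|\le|u_{lj}\cdot\hat z_l|/\omega$, and there are none unless $\rho>\omega/\sqrt m$. Therefore
$$
|\Pi_l(z_l,z_l'')Q_ly|^2\le\sum_{j\in\mathcal S_l}|\pi_{lj}|^2\le\sum_jV_{lj}+\frac{\rho^2}{\omega^2}\min\Big\{1,\frac{\rho\sqrt m}\omega\Big\}.
$$
Sum over $l$ and pass from the net to the operator norm. ∎
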